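# A direct convergence proof for a general iterative algorithm with Meir-Keeler contractions in $q$-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guan, Hu and Wang (Fixed Point Theory Appl. 2013:292) stated a strong convergence theorem for a viscosity-type algorithm with countably many strict pseudo-contractions in a $q$-uniformly smooth Banach space. We give a short, self-contained proof based on one minimization of weighted mean distances to the iterates. It uses no implicit approximating curve, no fixed point theorem, no Banach limit and no weak continuity of the duality mapping. We make explicit two hypotheses on which the original proof also relies: the relaxed mappings are nonexpansive, and the mappings with positive limiting weight determine the common fixed point set. Examples on the real line show that the printed statement can fail if either is missing.

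**MSC:** 47H09; 47H10

**Keywords:** strong convergence; variational inequality; strict pseudo-contractions; Meir-Keeler contractions; asymptotic center

## 1 Introduction

In what follows, $X$ is a real $q$-uniformly smooth Banach space, $q>1$, and $C\subset X$ is nonempty, closed and convex. The generalized duality mapping $j_q:X\to X^*$ is determined by $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. We write $\operatorname{Fix}(T)$ for the fixed point set of $T$.

A mapping $F:C\to X$ is $\eta$-strongly accretive if
$$\langle Fx-Fy,j_q(x-y)\rangle\ge\eta\|x-y\|^q,\quad\forall x,y\in C.$$
A mapping $T$ on $C$ is a $\lambda$-strict pseudo-contraction if $A=I-T$ satisfies
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\lambda\|Ax-Ay\|^q,\quad\forall x,y\in C.\tag{1.1}$$
A mapping $\phi:C\to C$ is a Meir-Keeler contraction (MKC) if for each $\varepsilon>0$ there is $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|\phi x-\phi y\|<\varepsilon$. The choice $\varepsilon=\|x-y\|$ shows that an MKC is nonexpansive.

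The methods considered here descend from Halpern's iteration [1] for a nonexpansive mapping $T$,
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.$$
Wittmann [2] proved its convergence in Hilbert spaces under condition (i) of Section 3. Shioji and Takahashi [3] and Xu [4] treated uniformly smooth spaces by comparing $x_n$ with the implicit curve $z_t=tu+(1-t)Tz_t$, which converges by Reich's theorem [5]. Moudafi [6] replaced $u$ by the value of a contraction, and Suzuki [7] reduced that scheme, even for an MKC, to Halpern's. Later proofs, such as those of Kohlenbach and Leuştean [8] and Aoyama and Toyoda [9], still pass through the curve.

Extending the work of Song *et al.* [10], Guan, Hu and Wang [11] studied the algorithm
$$\begin{cases}x_1\in C,\\ y_n=\beta_nx_n+(1-\beta_n)\sum_{i=1}^\infty\mu_i^{(n)}T_ix_n,\\ x_{n+1}=Q_C\Big[\alpha_n\gamma\phi(x_n)+\gamma_n\big(\alpha I+(1-\alpha)\sum_{i=1}^\infty\mu_i^{(n)}T_i\big)x_n+\big((1-\gamma_n)I-\alpha_nF\big)y_n\Big],\end{cases}\tag{1.2}$$
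where the $T_i$ are strict pseudo-contractions and $Q_C$ is the sunny nonexpansive retraction of $X$ onto $C$. Their Theorem 3.1 asserts that $\{x_n\}$ converges strongly to a point $\widetilde x\in\mathfrak F:=\bigcap_i\operatorname{Fix}(T_i)$ satisfying
$$\langle\gamma\phi(\widetilde x)-F\widetilde x,\ j_q(z-\widetilde x)\rangle\le0,\quad\forall z\in\mathfrak F.\tag{1.3}$$
Their proof also uses an implicit curve. Moreover, it invokes weak sequential continuity of $j_q$, which their theorem does not assume.

**Question 1** Can convergence be proved from the iterates alone, without an implicit curve?

**Question 2** Does the theorem hold without weak continuity of $j_q$?

We answer both questions positively, after two necessary corrections to the statement. The argument in [11] treats certain relaxations of the $T_i$ as nonexpansive, but its bound on the relaxation parameter has the exponent $1/q$ where $1/(q-1)$ is needed. It also identifies $\mathfrak F$ with the fixed point set of the limiting combination of the $T_i$, although weights may tend to zero. We state the two required facts as hypotheses (A) and (B) in Section 3. Examples 3.1 and 3.2 show that neither can be omitted.

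Minimizing an asymptotic distance function is a classical device, due to Edelstein [12] and applied to the implicit curve by Reich [5] and Morales [13]; see the account in [14]. We apply it to means of the iterates, with weights supplied by the convergence estimate itself. To our knowledge, this way of eliminating the curve is new.

## 2 Preliminaries

We use the following standard properties of a $q$-uniformly smooth space [15, 16]: $X$ is reflexive, $j_q$ is norm-to-norm uniformly continuous on bounded sets, and there is a constant $C_q>0$ such that
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+C_q\|y\|^q,\quad\forall x,y\in X.\tag{2.1}$$

The first two lemmas are known (see [17] and [4], respectively). We include their short proofs.

**Lemma 2.1** (a) *If $T$ is a $\lambda$-strict pseudo-contraction and $0\le t\le(q\lambda/C_q)^{1/(q-1)}$, then $(1-t)I+tT$ is nonexpansive.*

(b) *If $F$ is $\eta$-strongly accretive and $L$-Lipschitzian and $t\ge0$, then $I-tF$ has Lipschitz constant at most $1-\eta t+C_qL^qt^q/q$.*

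*Proof* With $A=I-T$, inequalities (2.1) and (1.1) give
$$\|x-y-t(Ax-Ay)\|^q\le\|x-y\|^q-t(q\lambda-C_qt^{q-1})\|Ax-Ay\|^q,$$
which proves (a). Likewise,
$$\|x-y-t(Fx-Fy)\|^q\le(1-q\eta t+C_qL^qt^q)\|x-y\|^q,$$
and (b) follows from $r^{1/q}\le1+(r-1)/q$ for $r\ge0$. □

**Lemma 2.2** *Let $s_n\in(0,1)$ with $\sum_ns_n=\infty$. Suppose that real numbers $d_n$ satisfy*
$$d_{n+1}\le(1-s_n)d_n+s_nc_n+r_n,$$
*where $\limsup_nc_n\le0$, $r_n\ge0$ and $\sum_nr_n<\infty$. Then $\limsup_nd_n\le0$.*

*Proof* Given $\varepsilon>0$, choose $m$ with $c_n\le\varepsilon$ for $n\ge m$ and $\sum_{n\ge m}r_n\le\varepsilon$. Iterating $d_{n+1}-\varepsilon\le(1-s_n)(d_n-\varepsilon)+r_n$ gives
$$d_n\le2\varepsilon+|d_m-\varepsilon|\prod_{k=m}^{n-1}(1-s_k),$$
and the product tends to $0$. □

Given such a sequence $\{s_n\}$ and a sequence $\{x_n\}$ in $C$, define the means of a function $f:C\to\mathbb R$ by
$$M_1f=f(x_1),\qquad M_{n+1}f=(1-s_n)M_nf+s_nf(x_n).\tag{2.2}$$
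Thus $M_nf$ is a convex combination of $f(x_1),\dots,f(x_n)$ with coefficients independent of $f$. By Lemma 2.2,
$$\limsup_nf(x_n)\le0\quad\Longrightarrow\quad\limsup_nM_nf\le0.\tag{2.3}$$

**Lemma 2.3** *Let $\{x_n\}\subset C$ be bounded, and suppose that there is a nonexpansive retraction $Q_C$ of $X$ onto $C$. For every infinite set $N\subset\mathbb N$ there is $p\in C$ such that*
$$\liminf_{n\in N}M_n\langle v,j_q(\cdot-p)\rangle\le0,\quad\forall v\in X.\tag{2.4}$$

*Proof* The function $\Phi(y)=\limsup_{n\in N}M_n\|\cdot-y\|^q$ is convex, continuous and coercive, so it attains its minimum over the reflexive space $X$. Since every $x_k$ lies in $C$, we have $\Phi(Q_Cy)\le\Phi(y)$. Hence the minimum over $X$ is attained at some $p\in C$. For $t>0$, (2.1) gives
$$\Phi(p)\le\Phi(p+tv)\le\Phi(p)-qt\liminf_{n\in N}M_n\langle v,j_q(\cdot-p)\rangle+C_qt^q\|v\|^q.$$
Cancel $\Phi(p)$, divide by $t$ and let $t\to0$. □

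## 3 Main results

The following are our standing assumptions. The mapping $Q_C$ is a nonexpansive retraction of $X$ onto $C$, and $\phi:C\to C$ is nonexpansive, for example an MKC. The mapping $F:C\to X$ is $\eta$-strongly accretive and $L$-Lipschitzian, and $0<\gamma<\eta$. Each $T_i:C\to C$ is a $\lambda_i$-strict pseudo-contraction, $\lambda:=\inf_i\lambda_i>0$, and $\mathfrak F\ne\emptyset$. For some $b\in(0,1]$, the parameters satisfy:

(i) $0<\alpha_n<1$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;

(ii) $1-b\le\beta_n<1$, $\sum_n|\beta_{n+1}-\beta_n|<\infty$, $\lim_n\beta_n<1$;

(iii) $\mu_i^{(n)}\ge0$, $\sum_i\mu_i^{(n)}=1$, $\sum_n\sum_i|\mu_i^{(n+1)}-\mu_i^{(n)}|<\infty$;

(iv) $0\le\gamma_n\le a<1$, $\sum_n|\gamma_{n+1}-\gamma_n|<\infty$;

(v) $1-b\le\alpha<1$.

By (iii), the limits $\mu_i=\lim_n\mu_i^{(n)}$ exist. The two hypotheses announced in the introduction are:

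(A) $(1-b)I+bT_i$ is nonexpansive for every $i$;

(B) $\bigcap_{i:\,\mu_i>0}\operatorname{Fix}(T_i)=\mathfrak F$.

By Lemma 2.1(a), hypothesis (A) is automatic for $b=\min\{1,(q\lambda/C_q)^{1/(q-1)}\}$. Hypothesis (B) is automatic when all $\mu_i>0$.

Put
$$A_i=I-T_i,\qquad D_n=\sum_i\mu_i^{(n)}A_i,\qquad G=F-\gamma\phi,\qquad\theta=\frac{\eta-\gamma}2,\qquad s_n=\theta\alpha_n.$$
Since $\phi$ is nonexpansive, $G$ is Lipschitzian and
$$\langle Gx-Gy,j_q(x-y)\rangle\ge2\theta\|x-y\|^q,\quad\forall x,y\in C.\tag{3.1}$$
By (A), $b\|A_ix\|\le2\|x-z\|$ for $z\in\mathfrak F$. So the $A_i$ are uniformly bounded on bounded sets, and the series defining $D_n$ converges. For $0\le t\le b$, the mapping $I-tD_n$ is a convex combination of $I$ and the mappings $I-bA_i$. It is therefore a nonexpansive self-mapping of $C$ that fixes every point of $\mathfrak F$.

**Lemma 3.1** *Under the standing assumptions and* (A), *the sequence $\{x_n\}$ generated by* (1.2) *is bounded, and $A_ix_n\to0$ whenever $\mu_i>0$. Moreover, for each $z\in\mathfrak F$,*
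$$\|x_{n+1}-z\|^q\le\|x_n-z\|^q-q\alpha_n\langle Gx_n,j_q(x_n-z)\rangle+o(\alpha_n).\tag{3.2}$$

*Proof* Fix $z\in\mathfrak F$. We have $x_{n+1}=Q_CR_nx_n$, where
$$R_n=\alpha_n\gamma\phi+\gamma_n\big(I-(1-\alpha)D_n\big)+\big((1-\gamma_n)I-\alpha_nF\big)\big(I-(1-\beta_n)D_n\big).$$

Step 1. *Boundedness.* By Lemma 2.1(b) with $t=\alpha_n/(1-\gamma_n)\le\alpha_n/(1-a)$, the Lipschitz constant of $R_n$ is at most
$$\alpha_n\gamma+\gamma_n+(1-\gamma_n-\eta\alpha_n)+O(\alpha_n^q)=1-2s_n+O(\alpha_n^q).$$
After discarding finitely many terms, we may assume that $s_n<1$ and that $R_n$ is $(1-s_n)$-Lipschitzian for all $n$. Since $R_nz=z-\alpha_nGz$,
$$\|x_{n+1}-z\|\le(1-s_n)\|x_n-z\|+s_n\|Gz\|/\theta.$$
Hence $\|x_n-z\|\le\max\{\|x_1-z\|,\|Gz\|/\theta\}$.

Step 2. *Asymptotic regularity.* As in Wittmann's argument [2], we use
$$\|x_{n+2}-x_{n+1}\|\le(1-s_{n+1})\|x_{n+1}-x_n\|+\|R_{n+1}x_n-R_nx_n\|.$$
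The vectors $x_n$ and $A_ix_n$ are uniformly bounded, and $F$ and $\phi$ are Lipschitzian. So the last term is at most a constant times
$$|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|+\sum_i|\mu_i^{(n+1)}-\mu_i^{(n)}|,$$
which is summable. Lemma 2.2 gives $x_{n+1}-x_n\to0$.

Now write $x_{n+1}=Q_C(u_n-\alpha_ng_n)$, where
$$u_n=x_n-t_nD_nx_n,\qquad t_n=\gamma_n(1-\alpha)+(1-\gamma_n)(1-\beta_n),\qquad g_n=Fy_n-\gamma\phi(x_n).$$
Here $0<t_n\le b$, $\liminf_nt_n>0$, and $\{g_n\}$ is bounded. Since $u_n\in C$, we have $\|x_{n+1}-u_n\|\le\alpha_n\|g_n\|\to0$. Thus $u_n-x_n\to0$, that is, $D_nx_n\to0$. By (1.1) and $A_iz=0$,
$$\lambda\sum_i\mu_i^{(n)}\|A_ix_n\|^q\le\langle D_nx_n,j_q(x_n-z)\rangle.\tag{3.3}$$
Therefore $A_ix_n\to0$ whenever $\mu_i>0$.

Step 3. *Proof of* (3.2). By (2.1) and the nonexpansiveness of $Q_C$,
$$\|x_{n+1}-z\|^q\le\|u_n-z\|^q-q\alpha_n\langle g_n,j_q(u_n-z)\rangle+C_q\alpha_n^q\|g_n\|^q.$$
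We have $\|u_n-z\|\le\|x_n-z\|$. Also $D_nx_n\to0$ implies $g_n-Gx_n=Fy_n-Fx_n\to0$ and $j_q(u_n-z)-j_q(x_n-z)\to0$. This gives (3.2). □

**Theorem 3.1** *Under the standing assumptions,* (A) *and* (B), *the variational inequality* (1.3) *has a unique solution $\widetilde x\in\mathfrak F$, and the sequence $\{x_n\}$ generated by* (1.2) *converges strongly to $\widetilde x$.*

*Proof* Assume as before that $s_n<1$, and let $M_n$ be the means (2.2). For $z\in\mathfrak F$, define
$$h_z(x)=\|x-z\|^q-\frac q\theta\langle Gx,j_q(x-z)\rangle.$$
Then (3.2) reads
$$\|x_{n+1}-z\|^q\le(1-s_n)\|x_n-z\|^q+s_nh_z(x_n)+o(s_n).$$
Subtract the recursion for $M_nh_z$ and apply Lemma 2.2 to $d_n=\|x_n-z\|^q-M_nh_z$. We obtain
$$\|x_n-z\|^q\le M_nh_z+o(1),\quad\forall z\in\mathfrak F.\tag{3.4}$$
Let $N\subset\mathbb N$ be any infinite set, and let $p$ be the point given by Lemma 2.3.

Step 1. *The point $p$ lies in $\mathfrak F$.* Let $\mu_i>0$. Since $A_ix_n\to0$, inequality (1.1) for the pair $x_n,p$ gives
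$$\lambda\|A_ip\|^q\le\langle-A_ip,j_q(x_n-p)\rangle+o(1).$$
By (2.3) and (2.4),
$$\lambda\|A_ip\|^q\le\liminf_{n\in N}M_n\langle-A_ip,j_q(\cdot-p)\rangle\le0.$$
So $p\in\mathfrak F$ by (B).

Step 2. *A subsequence converges to $p$.* By (3.1) and $1-2q<-1$,
$$h_p(x)\le-\|x-p\|^q+\frac q\theta\langle-Gp,j_q(x-p)\rangle.$$
Hence (3.4) with $z=p$ yields
$$\|x_n-p\|^q+M_n\|\cdot-p\|^q\le\frac q\theta M_n\langle-Gp,j_q(\cdot-p)\rangle+o(1).$$
By (2.4), there is an infinite set $N'\subset N$ along which both terms on the left tend to $0$.

Step 3. *The point $p$ solves* (1.3). Let $z\in\mathfrak F$. The function $h_z$ is continuous at $p$ and bounded on $\{x_k\}$. So for each $\varepsilon>0$ there is $K$ with
$$|h_z(x_k)-h_z(p)|\le\varepsilon+K\|x_k-p\|^q\quad\text{for all }k.$$
By Step 2, $M_nh_z\to h_z(p)$ along $N'$. Passing to the limit in (3.4) gives $\|p-z\|^q\le h_z(p)$. This says that $\langle Gp,j_q(p-z)\rangle\le0$, which is (1.3).

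Finally, if $p,p'\in\mathfrak F$ both solve (1.3), then (3.1) gives
$$2\theta\|p-p'\|^q\le\langle Gp,j_q(p-p')\rangle+\langle Gp',j_q(p'-p)\rangle\le0.$$
Thus the solution $\widetilde x$ is unique. Every subsequence of $\{x_n\}$ has a further subsequence converging to it, so $x_n\to\widetilde x$. □

The hypotheses printed in [11, Theorem 3.1] are our standing assumptions with $b=(q\lambda/C_q)^{1/q}<1$, together with further restrictions. There $Q_C$ is sunny, $\phi$ is an MKC, $F$ is linear, $\gamma_n>0$, $\beta_n\to\alpha$, and
$$\alpha_{n+1}\beta_nL+\alpha\gamma_{n+1}+\beta_n>\alpha_{n+1}L+\beta_n\gamma_{n+1}.\tag{3.5}$$
The next two examples satisfy all of these hypotheses. In both, we take
$$X=C=\mathbb R,\quad q=2,\quad Q_C=F=I,\quad\eta=L=1,\quad\gamma=\gamma_n=\tfrac12,\quad\alpha_n=\tfrac1{n+1},\quad x_1=1,$$
and $\beta_n=\alpha\ge\frac12$. Condition (3.5) then reduces to $\alpha>(1-\alpha)\alpha_{n+1}$, which holds.

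**Example 3.1** (Only (A) fails.) Let $C_2\ge1$ be any admissible constant in (2.1). Take $T_i=(1-8C_2)I$ and $\lambda_i=1/(8C_2)$, so that $b=1/(2C_2)$. Take $\alpha=1-b$, $\phi=0$ and $\mu_i^{(n)}=2^{-i}$. Then $x_{n+1}=-3(1-\alpha_n)x_n$, so $x_n=(-3)^{n-1}/n$ is unbounded.

**Example 3.2** (Only (B) fails.) Take $C_2=1$, $T_1=I$, $T_i=-I$ for $i\ge2$, and $\lambda_i=\frac14$. Take $\alpha=\frac12$, $\phi\equiv2$, $\mu_1^{(n)}=1-\alpha_n$ and $\mu_i^{(n)}=2^{1-i}\alpha_n$ for $i\ge2$. Then $\mathfrak F=\{0\}$, while $x_{n+1}=\alpha_n+(1-\alpha_n)^2x_n$. By induction, $x_n\ge\frac12$ for all $n$.

**Remark 3.1** Theorem 3.1 compares with earlier work as follows.

(i) It contains [11, Theorem 3.1] whenever (A) and (B) hold. The proof in [11] takes (A) from its Lemma 2.4, whose exponent is incorrect. It takes (B) for granted in the equality $\mathfrak F=F(T)$ in Step 2 of its Lemma 3.2.

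(ii) None of the further restrictions listed above is needed, and neither is weak continuity of $j_q$. In particular, the Meir-Keeler property plays no role, because $\gamma<\eta$ already gives (3.1).

(iii) The usual route [3, 4, 9] constructs the implicit curve, proves its convergence by a minimization and a fixed point theorem, and transfers an inequality to the iterates by a double limit. Here Lemma 2.3 and inequality (3.4) replace all three stages, and they also establish that (1.3) has a solution.

**Remark 3.2** In [11] the $T_i$ are written as mappings $C\to C$ but called non-self-mappings. Theorem 3.1 also holds for $T_i:C\to X$, provided that $Q_C$ is sunny, as in [11], and that the assumptions on $F$ hold on all of $X$, so that $Fy_n$ is defined.

Only the deduction of $D_nx_n\to0$ changes. Put $w_n=Q_Cu_n$. Then $\|x_{n+1}-w_n\|\le\alpha_n\|g_n\|$, so $w_n-x_n\to0$. A sunny nonexpansive retraction satisfies $\langle u-Q_Cu,j_q(y-Q_Cu)\rangle\le0$ for $u\in X$ and $y\in C$ [18]. Taking $u=u_n$ and $y=z$ gives $t_n\langle D_nx_n,j_q(x_n-z)\rangle\le o(1)$. By (3.3) and convexity,
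$$\|D_nx_n\|^q\le\sum_i\mu_i^{(n)}\|A_ix_n\|^q\to0.$$
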